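# Exact Error Tolerances for the Interior Proximal Method in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the interior proximal method of Villacorta and Oliveira for $C$-convex maps from $\mathbb R^n$ to $\mathbb R^m$ under Rockafellar's error criterion: each iterate lies within distance $\delta_k$ of an exact solution of the subproblem. Assume that $n\ge3$, that the induced proximal distance is locally Lipschitz in the interior of the feasible set, and that the scalarized regularization parameters are bounded above and away from zero. We determine exactly which tolerances force every run contained in a compact subset of the interior to converge. The condition is $\sum\delta_k<\infty$ for $m=1$, it is $\sum k\delta_k<\infty$ for $m=2$, and for $m\ge3$ it is that $\delta_k=0$ for all large $k$. The answer is the same for every closed convex pointed cone with nonempty interior and every choice of weights. A variant that keeps its earlier descent constraints recovers convergence of such runs under summable errors, for all $m$.

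**Keywords:** *Interior proximal methods, vector optimization, error criteria, counterexamples.*

## 1 Introduction

Fix a closed convex pointed cone $C\subset\mathbb R^m$ with nonempty interior, and let $C^*$ be its positive polar. Write $y\preceq y'$ when $y'-y\in C$, and $y\prec y'$ when $y'-y\in\operatorname{int}C$. We consider
$$(VOP)\qquad C-\min\{F(x):x\in\Omega\},$$
where $F$ is $C$-convex and $\Omega\subset\mathbb R^n$ is a closed convex set with nonempty interior $S$. A point $x^*\in\Omega$ is *weakly efficient* if no $x\in\Omega$ satisfies $F(x)\prec F(x^*)$.

Bonnel, Iusem and Svaiter (2005) introduced a proximal point method for vector problems. Villacorta and Oliveira (2011) made it an interior method by using the proximal distances $d$ of Auslender and Teboulle (2006). In scalarized form, one step maps $x$ to a point of
$$P_k(x)=\arg\min\{\langle F(y),z_k\rangle+\alpha_kd(y,x):\ y\in\Omega,\ F(y)\preceq F(x)\},\tag{1}$$
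where $z_k\in C^*$ is a unit vector and $\alpha_k>0$. In their notation, $\alpha_k=\beta_k\langle e_k,z_k\rangle$.

For the scalar Euclidean method, Rockafellar (1976) proved that convergence survives the errors
$$\|x^{k+1}-y^k\|\le\delta_k,\qquad y^k\in P_k(x^k),\tag{2}$$
whenever $\sum\delta_k<\infty$. Villacorta and Oliveira also allow summable errors, in their Theorem 5.1. Their criterion, however, uses an $\varepsilon$-subdifferential of a function containing the indicator of the constraints in (1). It therefore requires $F(x^{k+1})\preceq F(x^k)$ to hold exactly. The same is true of the inexact method of Bonnel et al. and, to our knowledge, of those of Ceng and Yao (2007). This is a demanding requirement, because the constraint need not have a Slater point. The recent error criteria of Fan, Tang and Yang (2026) concern a different algorithm, the multiobjective proximal gradient method.

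We ask whether the convergence theorem extends to (2), where errors may have any direction. Call $\{\delta_k\}$ *safe* if, for every problem satisfying the assumptions of Villacorta and Oliveira, every run of (2) contained in a compact subset of $S$ converges to a weakly efficient point. Suppose that $n\ge3$, that the distance induced by $d$ is locally Lipschitz on $S\times S$, and that $\{\alpha_k\}$ is bounded above and away from zero. We prove the following.

| Dimension of the objective space | $\{\delta_k\}$ is safe if and only if |
|---|---|
| $m=1$ | $\sum\delta_k<\infty$ |
| $m=2$ | $\sum k\delta_k<\infty$ |
| $m\ge3$ | $\delta_k=0$ for all large $k$ |

The first line is essentially classical. By the second, $\delta_k=(k+1)^{-p}$ is safe for two objectives exactly when $p>2$. By the third, no rate of decay of positive errors is enough for three objectives. In that case a single Lipschitz map with compact sublevel sets defeats all positive tolerance sequences. The results include the original Euclidean method on $\Omega=\mathbb R^n$.

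The cause is that an arbitrarily small change of $x$ can change the set $\{y:F(y)\preceq F(x)\}$ by a fixed amount. The exact steps that follow then produce a displacement much larger than the error. Our examples make a convex function behave differently at infinitely many scales, an idea used for other scalar counterexamples by Bolte and Pauwels (2022). The convergence proofs rest on the usual quasi-Fejér argument.

Section 2 collects the tools and Section 3 states the main theorem. Sections 4 and 5 treat $m\le2$ and $m\ge3$. Section 6 gives the variant that tolerates summable errors.

## 2 Preliminaries

### 2.1 Proximal distances

We take $(d,H)$ in the class $\mathcal F^*(\Omega)$ of Villacorta and Oliveira (2011). Only the following properties are needed.

**(D1)** For $x\in S$, the function $d(\cdot,x)$ is nonnegative, convex, continuously differentiable on $S$, and zero at $x$.

**(D2)** $H$ is finite and nonnegative on $\Omega\times S$, and $\langle\nabla_1d(y,x),u-y\rangle\le H(u,x)-H(u,y)$ for $u\in\Omega$ and $x,y\in S$.

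**(D3)** If $\{x^k\}\subset S$ is bounded, $u\in\Omega$ and $H(u,x^k)\to0$, then $x^k\to u$.

**(D4)** If $\{x^k\}\subset S$ converges to $u$, then either $H(u,x^k)\to0$, or $H(u',x^k)\to\infty$ for all $u'\in S\setminus\{u\}$.

We add one hypothesis.

**Assumption L.** $H$ is locally Lipschitz on $S\times S$.

This holds for the Euclidean, entropic and logarithmic-quadratic distances. It also holds for any Bregman distance whose kernel has a locally Lipschitz gradient on $S$.

**Lemma 2.1** *Let $F:\Omega\to\mathbb R^m$ be $C$-convex, $z\in C^*$, $\alpha>0$ and $x\in S$. Suppose that $y\in S$ minimizes $\langle F,z\rangle+\alpha d(\cdot,x)$ on a convex set $U\subset\Omega$. Then, for all $u\in U$,*
$$\alpha^{-1}\langle F(y)-F(u),z\rangle\le\langle\nabla_1d(y,x),u-y\rangle\le H(u,x)-H(u,y).$$

*Proof.* Compare $y$ with $y+\theta(u-y)$, use the convexity of $\langle F,z\rangle$, divide by $\theta$ and let $\theta\downarrow0$. The second inequality is (D2). □

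### 2.2 A convex function with a moving center

Write $x=(q,v)\in\mathbb R\times\mathbb R^{n-1}$ and set $Q=[-1,1]\times\{v:\|v\|\le1/4\}$. Let $\sigma:\mathbb R\to\mathbb R^{n-1}$ be smooth, with
$$\|\sigma\|\le1/20,\qquad\|\sigma'\|\le1/2,\qquad\|\sigma''\|\le1/2.\tag{3}$$
For $x\in Q$ with $q>0$, define
$$w(x)=v-\sigma(\log(1/q)),\qquad\psi(x)=q\exp(\|w(x)\|^2),\qquad g(x)=\psi(x)^4.$$
Put $g=0$ on the rest of $Q$. Note that $\|w\|\le0.3$. For fixed $q>0$, the sublevel sets of $g(q,\cdot)$ are cut out by balls centered at $\sigma(\log(1/q))$.

**Lemma 2.2** *The function $g$ is convex and $C^2$ on $Q$. It has a convex Lipschitz extension to $\mathbb R^n$, again denoted $g$, with $g\ge2\operatorname{dist}(\cdot,Q)$.*

*Proof.* Let $\varphi=\log\psi$. At a point with $q>0$, differentiate along a line with velocity $(q\tau,\xi)$. Then $\ddot w=-\tau^2(\sigma'+\sigma'')$, and
$$\dot\varphi=\tau+2\langle w,\dot w\rangle,\qquad\ddot\varphi=-\tau^2+2\|\dot w\|^2+2\langle w,\ddot w\rangle.$$
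Using $(a+b)^2\ge a^2/2-b^2$, we obtain
$$\frac{\ddot g}{4g}=\ddot\varphi+4\dot\varphi^2\ge(1-2\|w\|)\tau^2+(2-16\|w\|^2)\|\dot w\|^2\ge0.$$
As $q\downarrow0$, the derivatives of $g$ of order at most two are $O(q^2)$. Hence $g$ is $C^2$ and convex on all of $Q$. The extension is $x\mapsto\min_{y\in Q}\{g(y)+M\|x-y\|\}$, where $M\ge2$ is a Lipschitz constant of $g$ on $Q$. □

In the counterexamples we assume $Q\subset S$. This is achieved by a translation and a dilation. These preserve (D1)–(D4) and Assumption L, and they multiply all tolerances by one constant. We let $\Gamma>0$ bound both $H$ and its Lipschitz constant on $Q\times Q$.

## 3 The problem

Fix $\Omega$, $C$, a pair $(d,H)$ satisfying (D1)–(D4) and Assumption L, unit vectors $z_k\in C^*$, and parameters
$$0<\alpha_-\le\alpha_k\le\alpha_+<\infty.$$
Call $F:\Omega\to\mathbb R^m$ *admissible* if it satisfies the hypotheses of Villacorta and Oliveira:

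- $\langle F,z\rangle$ is convex and lower semicontinuous for all $z\in C^*$;
- $\langle F,z\rangle$ is bounded below for some $z\in C^*\setminus\{0\}$;
- every $\preceq$-nonincreasing sequence in $F(\Omega)$ has a lower bound in $F(\Omega)$.

A continuous $C$-convex map is admissible if $\langle F,\nu\rangle$ is coercive for some $\nu\in C^*$, since its sublevel sets are then compact.

**Definition 3.1** *A $\delta$-**run** is a pair of sequences $\{x^k\},\{y^k\}\subset S$ satisfying (2) for $k\ge0$. Let $T$ be the set of its points. The run is **regular** if $T$ is bounded, $F$ is Lipschitz on $\overline T$, and $H(u,\cdot)$ is Lipschitz on $T$ for each $u\in S\cup\overline T$.*

**Remark 3.1** Every run contained in a compact subset of $S$ is regular, because $F$ and $H$ are locally Lipschitz there. Suppose instead that $H$ is a multiple of the squared Euclidean distance, as in the logarithmic-quadratic method, and that $F$ is Lipschitz on bounded sets. Then every bounded run is regular, even if it approaches the boundary.

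**Theorem 3.1** *Let $n\ge3$ and $\delta_k\ge0$. The following are equivalent.*

(i) *For every admissible $F$, every regular $\delta$-run converges to a weakly efficient point.*

(ii) *For every admissible $F$, every $\delta$-run contained in a compact subset of $S$ converges.*

(iii) *Either $m=1$ and $\sum\delta_k<\infty$; or $m=2$ and $\sum k\delta_k<\infty$; or $m\ge3$ and $\delta_k=0$ for all large $k$.*

The proof is completed at the end of Section 5. All the convergence statements use the next lemma.

**Lemma 3.1** *Consider a regular $\delta$-run for an admissible $F$, with $\sum\delta_k<\infty$. Suppose that, for some cluster point $\bar x$ and all large $k$,*
$$H(\bar x,y^k)\le H(\bar x,x^k)+\gamma_k,\qquad\text{where }\gamma_k\ge0,\ \sum\gamma_k<\infty.\tag{4}$$
*Then $x^k\to\bar x$, and $\bar x$ is weakly efficient.*

*Proof.* By regularity, $H(\bar x,x^{k+1})\le H(\bar x,x^k)+\gamma_k+O(\delta_k)$, so $H(\bar x,x^k)$ converges. Apply (D4) to a subsequence tending to $\bar x$. Regularity excludes the second alternative, so the limit is zero. Now (D3) gives $x^k\to\bar x$.

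Suppose that $F(u)\prec F(\bar x)$ for some $u\in\Omega$. Moving $u$ slightly towards $x^0$, we may assume $u\in S$. For large $k$, the point $u$ is feasible in the $k$th subproblem, and $\langle F(y^k)-F(u),z_k\rangle\ge\epsilon$ for a fixed $\epsilon>0$. Lemma 2.1 gives
$$H(u,x^{k+1})\le H(u,x^k)-\epsilon/\alpha_++O(\delta_k),$$
which contradicts $H\ge0$. □

## 4 One and two objectives

When $\sum\delta_k<\infty$, put $r_k=\sum_{j\ge k}\delta_j$. Then $\sum r_k=\sum(k+1)\delta_k$.

For $m=2$, the cone $C^*$ is generated by two independent unit vectors $\zeta_1,\zeta_2$. Set $f_i=\langle F,\zeta_i\rangle$ and $z_k=z_{k,1}\zeta_1+z_{k,2}\zeta_2$. The descent constraint in (1) reads $f_i(y)\le f_i(x)$ for $i=1,2$. The coefficients $z_{k,i}$ are nonnegative and bounded, and $z_{k,1}+z_{k,2}\ge1$.

**Proposition 4.1** *Suppose that $m=1$ and $\sum\delta_k<\infty$, or that $m=2$ and $\sum k\delta_k<\infty$. Then every regular $\delta$-run for an admissible $F$ converges to a weakly efficient point.*

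*Proof.* Fix a cluster point $\bar x$. We verify (4).

Let $m=1$, and assume without loss of generality that $C=\mathbb R_+$. The descent constraint is redundant, since a point violating it has a larger objective value in (1) than $x^k$. From
$$F(x^{k+1})\le F(y^k)+O(\delta_k)\le F(x^k)+O(\delta_k)$$
we get $F(y^k)\to F(\bar x)$. For $u\in S$, Lemma 2.1 and regularity show that the partial sums of $\sum(F(y^k)-F(u))/\alpha_k$ are bounded above. Hence $F(\bar x)\le F(u)$. In particular $F(\bar x)\le F(y^k)$, and Lemma 2.1 gives (4) with $\gamma_k=0$.

Now let $m=2$, and let $L$ be a Lipschitz constant of $f_1$ and $f_2$ on $\overline T$. Exact steps do not increase $f_i$, so
$$f_i(\bar x)\le f_i(y^k)+Lr_k\le f_i(x^k)+Lr_k,\qquad i=1,2.\tag{5}$$
Put $G_k=\nabla_1d(y^k,x^k)$. By (D2), it suffices to prove that
$$\langle G_k,\bar x-y^k\rangle\ge-O(r_k).\tag{6}$$

If $F(y^k)=F(x^k)$, comparison with $x^k$ in (1) gives $d(y^k,x^k)=0$. Then $y^k$ minimizes $d(\cdot,x^k)$, so $G_k=0$.

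Otherwise one of the two constraints is strict at $y^k$, and by convexity it can be deleted. Thus, for some $i$, the point $y^k$ minimizes the objective of (1) on
$$U=\{u\in\Omega:f_i(u)\le f_i(x^k)\}.$$
If $f_i(\bar x)\le\inf_Sf_i$, then $\bar x\in U$, and (6) follows from Lemma 2.1 and (5).

If not, fix $\hat x_i\in S$, independently of $k$, with $\Delta_i=f_i(\bar x)-f_i(\hat x_i)>0$. For large $k$ we have $\theta:=Lr_k/\Delta_i\le1/2$. By convexity and (5), the point $u=(1-\theta)\bar x+\theta\hat x_i$ belongs to $U$ and satisfies $\langle F(y^k)-F(u),z_k\rangle\ge-O(r_k)$. Lemma 2.1 and (D2) give
$$-O(r_k)\le\langle G_k,u-y^k\rangle\le(1-\theta)\langle G_k,\bar x-y^k\rangle+\theta H(\hat x_i,x^k).$$
Since $H(\hat x_i,x^k)$ is bounded, (6) follows. □

The loss of the whole tail $r_k$ at step $k$ cannot be avoided.

**Theorem 4.1** *Let $m=2$, $n\ge2$ and $\sum k\delta_k=\infty$. Then there are an admissible Lipschitz map $F$ with compact sublevel sets and a $\delta$-run in $Q$ that does not converge.*

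*Proof.* We may decrease the tolerances. Choose disjoint finite index sets $I_j$ with $\min I_j\ge2^j$ and $\sum_{k\in I_j}k\delta_k\ge1$. Scale $\delta$ on each $I_j$ to make this sum equal to $1$, and set $\delta_k=0$ elsewhere. After a further multiplication by a small constant, we have
$$r_0\le1/2,\qquad0<r_k\to0,\qquad\sum r_k=\infty.$$
Exchanging $\zeta_1$ and $\zeta_2$ if necessary, we also have $\sum z_{k,1}r_k=\infty$.

Define $F$ by
$$f_1(q,v)=-q,\qquad f_2(q,v)=g(q,v).$$
The curve $\sigma$ will be chosen in Step 4. It will satisfy (3) and $\sigma(\log(2/r_0))=0$. Since $f_1+f_2$ is coercive, $F$ has the stated properties.

*Step 1: one exact step.* Let $x=(q,v)\in Q$, with $0<q\le1/2$ and $\|w(x)\|\le1/10$. If $y=(q',v')\in Q$ and $F(y)\preceq F(x)$, then
$$q'\ge q,\qquad\psi(y)\le\psi(x),\qquad\text{and hence}\quad\|w(y)\|\le\|w(x)\|.\tag{7}$$
In particular, $0<q'\le\psi(x)<1$ and $\|v'\|\le3/20$. So the feasible set of (1) contains $x$ and misses the boundary of $Q$. Being closed and convex, it is a compact subset of $\operatorname{int}Q$. Therefore $P_k(x)$ is nonempty, and its points satisfy (7).

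*Step 2: the errors.* Start at $x^0=(r_0/2,0)$ and take any $y^k\in P_k(x^k)$. If $\psi(y^k)\le r_{k+1}/2$, put $x^{k+1}=y^k$. Otherwise obtain $x^{k+1}$ by decreasing the first coordinate of $y^k$ until $\psi=r_{k+1}/2$. On $Q\cap\{q>0\}$ we have
$$\frac{\partial\psi}{\partial q}\ge\frac{\partial\log\psi}{\partial\log q}=1+2\langle w,\sigma'\rangle\ge0.7.\tag{8}$$

Put $a_k=\|w(x^k)\|$, and let $q_k$ and $q'_k$ be the first coordinates of $x^k$ and $y^k$. As long as $a_k\le1/10$, induction using (7) and $\exp(-0.09)/2>1/3$ gives
$$r_k/3\le q_k\le q_k'\le\psi(y^k)\le\psi(x^k)\le r_k/2.\tag{9}$$
The passage from $y^k$ to $x^{k+1}$ lowers $\psi$ by at most $\delta_k/2$. By (8), $\|x^{k+1}-y^k\|\le\delta_k$. Note also that $\psi$ is nonincreasing along $x^0,y^0,x^1,y^1,\dots$

*Step 3: a period with constant center.* Suppose that $K<N$, that $a_k\le1/10$ for $k\le N$, and that $\sigma$ equals a constant $\sigma_*$ on $[\log(2/r_K),\log(3/r_N)]$. By (7) and (9),
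$$a_k\ge\|w(y^k)\|=a_{k+1}\qquad(K\le k<N).$$
For $K\le k\le N$, put $u^k=(\psi(y^k),\sigma_*)\in Q$. By (9), $w(u^k)=0$, so $f_2(u^k)=f_2(y^k)$. For $k<N$ we also have
$$f_1(y^k)-f_1(u^k)=q'_k\big(\exp(a_{k+1}^2)-1\big)\ge r_ka_N^2/3.$$
Thus $u^k$ is feasible at step $k$, and Lemma 2.1 yields
$$\frac{z_{k,1}r_ka_N^2}{3\alpha_+}\le H(u^k,x^k)-H(u^{k+1},x^{k+1})+\Gamma\big(\|u^k-u^{k+1}\|+\delta_k\big).$$
Since $\psi(y^k)$ is nonincreasing, $\sum_{k=K}^{N-1}\|u^k-u^{k+1}\|\le r_0/2$. Summing, we obtain
$$a_N^2\sum_{k=K}^{N-1}z_{k,1}r_k\le6\alpha_+\Gamma.\tag{10}$$
The right side does not depend on $\sigma$.

*Step 4: the choice of $\sigma$.* Choose $0=K_0<N_0<K_1<N_1<\cdots$ such that, with $\Lambda_j=\log(3/r_{N_j})$,
$$\sum_{k=K_j}^{N_j-1}z_{k,1}r_k\ge6\cdot10^6\alpha_+\Gamma,\qquad\log(2/r_{K_{j+1}})\ge\Lambda_j+1.$$
Fix a unit vector $\omega\in\mathbb R^{n-1}$. Outside the intervals $[\Lambda_j,\Lambda_j+1]$, let $\sigma$ take the constant values $0$ and $\omega/100$ alternately, beginning with $0$. On those intervals, interpolate smoothly so that (3) holds and $\|\sigma'\|\le1/40$.

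We show by induction that $a_k\le1/10$ for all $k$ and $a_{N_j}\le10^{-3}$ for all $j$. Up to time $N_0$ we have $a_k=0$.

Consider the times from $N_j$ to $N_{j+1}$. Exact steps do not increase $\|w\|$. By (9), an error segment $[y^k,x^{k+1}]$ changes $w$ only where $\log(1/q)\in[\Lambda_j,\Lambda_j+1]$. In that region, $\log\psi$ ranges over an interval of length at most $1.09$. Since $\psi$ never increases, (8) shows that the total variation of $\log q$ along the parts of the error segments in that region is at most $1.09/0.7<2$.

The errors therefore increase $\|w\|$ by at most $2/40$ in total. Hence $a_k\le10^{-3}+1/20<1/10$ up to time $N_{j+1}$. Now (10), with $K=K_{j+1}$ and $N=N_{j+1}$, gives $a_{N_{j+1}}\le10^{-3}$.

So the run is defined for all $k$. The $v$-component of $x^{N_j}$ lies within $10^{-3}$ of $0$ for even $j$, and within $10^{-3}$ of $\omega/100$ for odd $j$. The run does not converge. □

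## 5 Three or more objectives

A third dimension lets the descent constraint nearly freeze the variable $q$. The next lemma makes this possible for every cone.

**Lemma 5.1** *Let $m\ge3$. There are $\nu\in\operatorname{int}C^*$, vectors $b,c\in C$ and $p\in\mathbb R^m$, and a number $\kappa>0$ with the following properties.*

(i) *$\langle\nu,b\rangle=\langle\nu,c\rangle=1$, $\langle\nu,p\rangle=0$, and $\sum_k\langle b,z_k\rangle=\infty$.*

(ii) *If $A,D,G\in\mathbb R$ and $Ab+Dp+Gc\in C$, then $G\ge0$, $A+G\ge0$, and*
$$|D|\le\kappa\big(\sqrt{(A+G)G}+G\big).$$

*Proof.* Take $\nu\in\operatorname{int}C^*$ and the compact base $B=\{\xi\in C:\langle\nu,\xi\rangle=1\}$. Let $\bar z$ be a cluster point of $\{z_k\}$. Then $\max_B\langle\bar z,\cdot\rangle>0$. For small $\epsilon>0$, a maximizer $b$ of $\langle\bar z,\xi\rangle+\epsilon\|\xi\|^2$ on $B$ therefore satisfies $\langle\bar z,b\rangle>0$. As $\langle b,z_k\rangle\ge0$, the series in (i) diverges.

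Define the linear functional
$$\ell(\xi)=\langle\bar z/\epsilon+2b,\ \langle\nu,\xi\rangle b-\xi\rangle.$$
Then $\ell(b)=0$, and the maximality of $b$ says that $\|\xi-b\|^2\le\ell(\xi)$ on $B$. By homogeneity,
$$\ell(\xi)\ge0,\qquad\|\xi-\langle\nu,\xi\rangle b\|^2\le\langle\nu,\xi\rangle\,\ell(\xi)\qquad(\xi\in C).\tag{11}$$
Take $c\in B\setminus\{b\}$, so that $\ell(c)>0$. Since $m\ge3$, there is a unit vector $p$ with $\langle\nu,p\rangle=\ell(p)=0$. For $\xi=Ab+Dp+Gc$ we have
$$\ell(\xi)=G\ell(c),\qquad\langle\nu,\xi\rangle=A+G,\qquad\xi-\langle\nu,\xi\rangle b=Dp+G(c-b).$$
Now (11) gives (ii), with $\kappa=\max\{\sqrt{\ell(c)},\|c-b\|\}$. □

Let $n\ge3$, and write $v=(t,s)\in\mathbb R\times\mathbb R^{n-2}$. Fix a unit vector $\omega\in\mathbb R^{n-2}$ and take $\sigma(\lambda)=(0,\omega\sin(\lambda)/20)$. Then (3) holds, and
$$w(q,t,s)=(t,\ s-s_*(q)),\qquad\text{where }s_*(q)=\frac{\sin(\log(1/q))}{20}\,\omega.$$
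Define
$$F(q,t,s)=t\,b+q\,p+g(q,t,s)\,c.\tag{12}$$
This map is $C$-convex and Lipschitz on $\mathbb R^n$, and $C^2$ on $Q$. Since $\langle F,\nu\rangle=t+g$ is coercive, it is admissible and has compact sublevel sets. It does not depend on $d$, $\{\alpha_k\}$ or $\{\delta_k\}$.

**Proposition 5.1** *For each $\epsilon>0$ there is $q_\epsilon>0$ with the following property. Let $x=(q,t,s)\in Q$, with $0<q\le q_\epsilon$ and $\|w(x)\|\le1/6$.*

(i) *Every $y=(q',t',s')$ with $F(y)\preceq F(x)$ lies in $\operatorname{int}Q$ and satisfies*
$$0<q'\le2q,\qquad\|s_*(q')-s_*(q)\|\le\epsilon,\qquad\|w(y)\|^2\le\|w(x)\|^2+\epsilon,\qquad\|w(y)\|<1/5.$$

(ii) *Let $x^K=x$, let $y^k\in P_k(x^k)$ for $K\le k\le N$, and let $x^{k+1}=y^k$ for $K\le k<N$. Such points exist, and $y^N=(q',t',s')$ satisfies*
$$\|s'-s_*(q')\|^2\sum_{k=K}^N\langle b,z_k\rangle\le\alpha_+\Gamma.$$

*Proof.* (i) First suppose $y\in Q$. Apply Lemma 5.1 with $A=t-t'\le1/2$, $D=q-q'$ and $G=g(x)-g(y)$. It gives $0\le G\le g(x)\le2q^4$, and then $|q-q'|=O(q^2)$. For small $q$ it follows that $q'>0$ and $|\log(q/q')|=O(q)$. These estimates are uniform in $x$ and $y$.

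The inequality $g(y)\le g(x)$ now reads
$$\|w(y)\|^2\le\|w(x)\|^2+\log(q/q').$$
All the asserted bounds follow for small $q$, and they imply $y\in\operatorname{int}Q$. Thus the convex set $\{y:F(y)\preceq F(x)\}$ contains $x$ and misses the boundary of $Q$. It is therefore contained in $\operatorname{int}Q$.

(ii) By (i), the feasible sets of these subproblems are compact subsets of $Q$, so solutions exist. Put $R=\|w(y^N)\|<1/5$ and $u=(q',-R,s_*(q'))\in Q$. Then $g(u)=g(y^N)$ and $|t'|\le R$, so
$$F(y^N)-F(u)=(t'+R)\,b\in C.$$
Since $F(y^N)\preceq F(y^k)\preceq F(x^k)$, the point $u$ is feasible at each of these steps. Moreover, $\langle F(y^k)-F(u),z_k\rangle\ge(t'+R)\langle b,z_k\rangle$. Summing the inequalities of Lemma 2.1 gives
$$(t'+R)\sum_{k=K}^N\langle b,z_k\rangle\le\alpha_+H(u,x^K)\le\alpha_+\Gamma.$$
Finally, $\|s'-s_*(q')\|^2=R^2-t'^2\le2R(R+t')\le R+t'$. □

**Theorem 5.1** *Let $m,n\ge3$, and let $F$ be the map (12). For every sequence $\delta_k\ge0$ with infinitely many positive terms, there is a $\delta$-run in $Q$ whose $s$-components cluster at every point of the segment $[0,\omega/20]$.*

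*Proof.* Put $\eta_j=1/(100(j+1))$ for $j\ge0$. Since $\eta_j\to0$ and $\sum\eta_j=\infty$, there are points $s_j\in[0,\omega/20]$ that cluster at every point of this segment and satisfy $s_0=0$ and $\|s_{j+1}-s_j\|\le\eta_j$.

Choose times $-1=N_{-1}<N_0<N_1<\cdots$ such that, for $j\ge0$,
$$\delta_{N_j}>0,\qquad\sum_{k=N_{j-1}+1}^{N_j}\langle b,z_k\rangle\ge\alpha_+\Gamma/\eta_j^2.$$
The function $s_*$ takes the value $s_j$ at arbitrarily small arguments. Hence, once the times are fixed, there is a decreasing sequence $\rho_j>0$ with
$$s_*(\rho_j)=s_j,\qquad\rho_j\le\min\{1/2,\ q_{\eta_j^2},\ \delta_{N_j}/2\}.$$

Start at $x^0=(\rho_0,0,0)$. Make no error except at the times $N_j$. At time $N_j$, write $y^{N_j}=(q',t',s')$ and put
$$x^{N_j+1}=(\rho_{j+1},t',s').$$

Let $R_j=\|w(x^{N_{j-1}+1})\|$, so that $R_0=0$. Suppose that $R_j\le1/6$. By Proposition 5.1, the steps up to time $N_j$ are defined and stay in $Q$, and
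$$0<q'\le2\rho_j,\qquad\|s'-s_j\|\le\eta_j+\eta_j^2\le2\eta_j,\qquad t'^2\le R_j^2+\eta_j^2.$$
The error at time $N_j$ is thus $|q'-\rho_{j+1}|\le2\rho_j\le\delta_{N_j}$. Moreover,
$$R_{j+1}^2=t'^2+\|s'-s_{j+1}\|^2\le R_j^2+10\eta_j^2.$$
Since $10\sum\eta_j^2<1/36$, the induction continues for all $j$. The $s$-component of $x^{N_j+1}$ is within $2\eta_j$ of $s_j$, which proves the theorem. □

**Remark 5.1** With five objectives, polynomial data suffice. Take $C=\mathbb R^5_+$ and $\Omega=[-1,1]^2\times\{(t,s)\in\mathbb R^2:t^2+s^2\le1/4\}$. Let
$$F=(t,\ g_0,\ q_1,\ q_2,\ -q_1-q_2),\qquad g_0=q_1^2(1+t^2+s^2)+q_2^2\big(1+t^2+(s-\tfrac1{20})^2\big).$$
The Hessian of $(q,w)\mapsto q^2(1+\|w\|^2)$ is positive semidefinite where $\|w\|^2\le1/3$, so $g_0$ is convex on $\Omega$.

The descent constraint freezes $q=(q_1,q_2)$. For $q\ne0$, put $s_*(q)=q_2^2/(20\|q\|^2)$ and $w=(t,s-s_*(q))$. Then $g_0$ equals $\|q\|^2\|w\|^2$ plus a function of $q$, so exact steps do not increase $\|w\|$. This replaces Proposition 5.1(i).

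Also, $s_*$ takes every value in $[0,1/20]$ on every circle about the origin. The proofs of Proposition 5.1(ii) and Theorem 5.1 therefore apply with $b=(1,0,0,0,0)$, with vectors $q$ of norm $\rho_j$, and with $Q=\{\|q\|\le1/2,\ \|(t,s)\|\le1/4\}$. The only requirement on the weights is $\sum\langle b,z_k\rangle=\infty$, which holds for constant positive weights.

*Proof of Theorem 3.1.* By Remark 3.1, (i) implies (ii).

For $m\ge2$, Theorems 4.1 and 5.1 show that (ii) implies (iii). For $m=1$ and $\sum\delta_k=\infty$, take $F=0$ and $y^k=x^k$. The errors can then move the iterates back and forth forever along a segment in $S$, so (ii) fails.

For $m\le2$, Proposition 4.1 shows that (iii) implies (i). For $m\ge3$, condition (iii) gives $F(\bar x)\preceq F(y^k)\preceq F(x^k)$ for any cluster point $\bar x$ and all large $k$. Lemma 2.1 then yields (4), and Lemma 3.1 applies. □

**Remark 5.2** The counterexamples never use the lower bound on $\alpha_k$. They stay away from the boundary of $\Omega$, so a stronger convergence sensing condition at the boundary cannot exclude them. They are worst-case statements, in which the errors and the starting point are chosen according to $\{\delta_k\}$.

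## 6 An interior proximal method with memory

In (2), an error can erase the restrictions imposed by earlier iterates. Keeping those restrictions removes the instability.

Fix $e\in\operatorname{int}C$ and numbers $\varepsilon_k\ge0$. Given $x^0\in S$, put $U_0=\{x\in\Omega:F(x)\preceq F(x^0)\}$. At step $k$, let $y^k\in S$ minimize $\langle F,z_k\rangle+\alpha_kd(\cdot,x^k)$ on $U_k$. Take $x^{k+1}\in S$ with $\|x^{k+1}-y^k\|\le\delta_k$, and set
$$U_{k+1}=\{x\in U_k:F(x)\preceq F(x^{k+1})+\varepsilon_ke\}.\tag{13}$$

If $F$ is $L$-Lipschitz, the choice $\varepsilon_k=L\delta_k/\operatorname{dist}(e,\mathbb R^m\setminus C)$ ensures $y^k\in U_{k+1}$, so the subproblems remain feasible. For $C=\mathbb R^m_+$, rule (13) stores one running minimum per objective and adds no constraints. When $\delta_k=\varepsilon_k=0$, it is the exact method of Villacorta and Oliveira. Regular runs are defined as in Definition 3.1.

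**Theorem 6.1** *Under the standing assumptions of Section 3, let $m$ be arbitrary, $F$ admissible and $\sum(\delta_k+\varepsilon_k)<\infty$. Then every regular run of this method converges to a weakly efficient point.*

*Proof.* The sets $U_k$ are closed, convex and nested, and $y^l\in U_k$ for $l\ge k$. Hence any cluster point $\bar x$ lies in every $U_k$. By (13) and regularity,
$$\langle F(y^k)-F(\bar x),z_k\rangle\ge-O(\delta_k+\varepsilon_k).$$
Lemma 2.1 now gives (4). In addition, any $u\in\Omega$ with $F(u)\prec F(\bar x)$ belongs to every $U_k$. Both parts of the proof of Lemma 3.1 therefore apply without change. □
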